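# AN INTEGRAL TEST FOR CONSISTENCY AT THE PRIOR MEAN IN NONPARAMETRIC BINARY REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response is regressed on an infinite sequence of binary covariates, using the hierarchical priors of Diaconis and Freedman. With weight $w_k$, the regression function depends only on the first $k$ covariates, and its values are independent, with densities bounded above and below. We ask when the posterior is almost surely consistent at the prior mean. The answer is given by an explicit integral, built from the weights and the covariate law. For every covariate law, divergence implies inconsistency. Convergence implies consistency, provided the share of the $d$ heaviest cells in the collision probability stays asymptotically below 1; here $d$ is the dimension of the smallest correct theory. In particular, for uniform covariates, uniform priors and $w_0>0$, the posterior is consistent at all regression functions if and only if $\sum_k v_k[\log(e+1/v_k)]^{1/4}<\infty$, where $v_k=2^{k/4}w_k$.

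## 1. Introduction

Diaconis and Freedman [6] showed that a natural hierarchical prior for binary regression can be inconsistent at its own mean. For uniform covariates, they located the exponential rate of decay of the weights at which this begins. We give a necessary and sufficient condition, which settles the critical case and applies to a wide class of covariate laws.

Let $\mu$ be a probability on $\{0,1\}^\infty$, and let $f$ be a measurable function from that space to $[0,1]$. The sampling model is:

(1.1) The pairs $(\xi_i,\eta_i)$ are iid, $\xi_i$ has law $\mu$, and $\eta_i\in\{0,1\}$ satisfies $P\{\eta_i=1\mid\xi_i\}=f(\xi_i)$.

A *cell of level $k$* is a set obtained by fixing the first $k$ bits. Write $\mathcal C_k$ for the collection of these $2^k$ cells. The prior is
$$\pi=\sum_{k\ge0}w_k\pi_k,\qquad w_k\ge0,\quad \sum_kw_k=1,\quad w_k>0\text{ for infinitely many }k.\tag{1.2}$$
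As in [6], we call $\pi_k$ *theory $k$*, and assume the following.

(1.3) Under $\pi_k$, the regression function $F$ has a constant value $\theta_s$ on each $s\in\mathcal C_k$. The $\theta_s$ are independent, with densities $\gamma_s$ on $[0,1]$ satisfying $0<b\le\gamma_s\le B<\infty$. There are a level $k_*$ and a function $g$, constant on the cells of level $k_*$, such that $\gamma_s$ has mean $g|_s$ whenever $s\in\mathcal C_k$ and $k\ge k_*$.

These are the "Γ-uniform" priors of [6]. We call $g$ the *prior mean*. The basic example, the *uniform priors*, has $\gamma_s\equiv1$ and $g\equiv1/2$.

Let $\tilde\pi_n$ be the posterior after $n$ subjects, and put $U_\varepsilon=\{F:\int|F-f|\,d\mu\le\varepsilon\}$. The prior is *consistent at $f$* if $\tilde\pi_n(U_\varepsilon)\to1$ almost surely for every $\varepsilon>0$.

Our concern is the case $f=g$. Call theory $k$ *correct* if $g$ is $\mu$-a.e. constant on each cell of level $k$. Let $l$ be the least correct $k$ with $w_k>0$. Let $d_k$ be the number of cells of level $k$ with positive mass, and put $d=d_l$. With $h(x)=\min(x,x^2)$, define
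$$W_k=\sum_{j\ge k}w_j,\qquad \kappa_k=\sum_{s\in\mathcal C_k}\mu(s)^2,\qquad J_k(t)=\sum_{s\in\mathcal C_k}h\big(t\mu(s)\big).\tag{1.4}$$
Thus $\kappa_k$ is the collision probability at level $k$. Roughly, $J_k(t)$ is the number of subjects among the first $t$ who share a cell with another subject. The test function is
$$\beta(t)=\inf_{k\ge0}\Big\{t^{d/2}\,W_{k+1}+e^{-J_k(t)}\Big\},\qquad t\ge1.\tag{1.5}$$
One direction of the test needs a condition on $\mu$:
$$\limsup_{k\to\infty}\ \frac{\text{sum of the $d$ largest }\mu(s)^2,\ s\in\mathcal C_k}{\kappa_k}<1.\tag{1.6}$$

**(1.7) THEOREM.** *Assume (1.1)–(1.3), $f=g$, and (1.6). If $\int_1^\infty\beta(t)\,dt/t<\infty$, then $\pi$ is consistent at $g$.*

**(1.8) THEOREM.** *Assume (1.1)–(1.3) and $f=g$; the law $\mu$ is arbitrary. If $\int_1^\infty\beta(t)\,dt/t=\infty$, then there is an $\varepsilon>0$ such that*
$$\liminf_{n\to\infty}\tilde\pi_n(U_\varepsilon)=0\quad\text{almost surely.}$$

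Under (1.6), then, consistency at $g$ is equivalent to convergence of the integral. Remark (6.2) shows that (1.6) cannot be dropped from Theorem (1.7). For familiar laws the integral reduces to a series. We identify a number in $[0,1]$ with its binary digits.

**(1.9) COROLLARY.** *Assume (1.1)–(1.3). In each of the cases below, $\pi$ is consistent at $g$ if and only if*
$$\sum_{k:\,w_k>0}v_k\big[\log(e+1/v_k)\big]^{\sigma}<\infty,\qquad\text{where } v_k=R^{kd/2}w_k .$$

(a) *$\mu$ has a square-integrable density on $[0,1]$; then $R=\sqrt2$ and $\sigma=d/4$.*

(b) *The bits are iid with mean $p\in(0,1)$; then $R=[p^2+(1-p)^2]^{-1/2}$ and $\sigma=d/4$.*

(c) *$\mu$ has density $(1-\alpha)x^{-\alpha}$, with $1/2<\alpha<1$; then $R=2^{1-\alpha}$ and $\sigma=\alpha d/2$.*

The closest earlier result is Theorem (1.6) of [6], where $\mu$ is uniform and $d=2^l$. It gives consistency at $g$ if, for some $\delta>0$, $W_k<2^{-kd/4}e^{-\delta k}$ for all large $k$. It gives inconsistency if, for some $\delta>0$, $W_k>2^{-kd/4}e^{\delta k}$ infinitely often. (The proof there is written for constant $g$, so that $l$ is simply the first index with positive weight.) Corollary (1.9a) closes the exponentially wide gap between these conditions.

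Theorem (1.5) of [6] says that, for uniform $\mu$, priors satisfying (1.2) and (1.3) are consistent at every $f$ not a.e. equal to $g$. So for uniform $\mu$ the series decides consistency at *all* $f$. For example, take uniform priors with $w_0>0$, and suppose that for large $k$
$$w_k\ \propto\ \frac{2^{-k/4}}{k(\log k)^{s}} .$$
Then $\pi$ is consistent at all $f$ exactly when $s>5/4$.

The balanced design is treated in [5], and normal responses in [7]. Coram [3] and Coram and Lalley [4] study priors with random split points; the theorem of [4] excludes $f\equiv1/2$. General sufficient conditions for consistency are given in [13], [2] and [14]. As Coram [3] notes, the entropy method requires much lighter tails for the present prior than [6] does. We know of no earlier criterion for almost sure consistency at the critical rate.

Here is the heuristic behind (1.5). Theory $l$ pays a factor $t^{-d/2}$ for its $d$ parameters. So the theories above $k$ overtake it near stage $t$ with chance at most about $t^{d/2}W_{k+1}$. The overfitted theories up to $k$ face $J_k(t)$ or more repeated observations, and survive this evidence with chance about $e^{-J_k(t)}$.

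Section 2 sets out the posterior odds, and Section 3 constructs a test on which both theorems depend. Sections 4, 5 and 6 prove (1.7), (1.8) and (1.9), in that order.

Several of the tools are borrowed. Poissonization, and the role of multiply occupied cells, come from [6]. Bounding a posterior by means of tests goes back to Schwartz [13]. Our test is a relative of the coincidence tests for uniformity; see [11] and [8]. Its sequential version is a test of power one, in the sense of Robbins [12]. The use of the Hewitt–Savage law for posterior inconsistency appears in [1].

## 2. Computing the posterior odds

From now on $f=g$. Let $P_F$ be the law of the data when the regression function is $F$. Write $P=P_g$, with expectation $\mathrm E$, and $Q_k=\int P_F\,\pi_k(dF)$. Let $\mathcal F_n$ be generated by the first $n$ subjects. "Almost surely" refers to $P$. The letters $c,C$ denote positive constants that may change from line to line.

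On $\mathcal F_n$, the measure $Q_k$ is equivalent to $P$, with density
$$L_{k,n}=\int\prod_{i=1}^n\Big(\frac{F(\xi_i)}{g(\xi_i)}\Big)^{\eta_i}\Big(\frac{1-F(\xi_i)}{1-g(\xi_i)}\Big)^{1-\eta_i}\pi_k(dF).$$
This is a $P$-martingale, and its conditional mean given the covariates is 1. If $D$ is the largest value of $1/g$ and $1/(1-g)$, then
$$L_{k,n+1}\le D\,L_{k,n}.\tag{2.1}$$
Let $\tilde\pi_{k,n}$ be the posterior computed from $\pi_k$. Then
$$\tilde\pi_n=\sum_k\frac{w_kL_{k,n}}{L_n}\,\tilde\pi_{k,n},\qquad\text{where } L_n=\sum_kw_kL_{k,n}.$$

At stage $n$, let $N_s$ be the number of subjects in cell $s$, and $X_s$ the number of successes among them. Null cells are ignored. If $k$ is correct, let $g_s$ be the a.e. value of $g$ on $s\in\mathcal C_k$. Then $L_{k,n}=\prod_{s\in\mathcal C_k}\phi_s$, where
$$\phi_s=\frac{\int_0^1\operatorname{bin}(X_s;N_s,\theta)\gamma_s(\theta)\,d\theta}{\operatorname{bin}(X_s;N_s,g_s)}$$
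and $\operatorname{bin}(j;N,\theta)$ is the binomial probability of $j$ successes. Since $\int_0^1\operatorname{bin}(j;N,\theta)\,d\theta=1/(N+1)$,
$$b\le(N_s+1)\operatorname{bin}(X_s;N_s,g_s)\,\phi_s\le B.\tag{2.2}$$
Under $\tilde\pi_{k,n}$ the $\theta_s$ are independent. The density of $\theta_s$ is at most $B/b$ times the beta$(X_s+1,N_s-X_s+1)$ density.

Call theory $k$ *minimal* if it is correct, $w_k>0$ and $d_k=d$.

**(2.3) LEMMA.**

(a) $L_{l,n}\ge c\,n^{-d/2}$ *for all $n\ge1$.*

(b) *Let $k$ be correct. If $N_s\ge n\mu(s)/2$ for all $s\in\mathcal C_k$, then, with $C$ depending on $k$,*
$$L_{k,n}\le Cn^{-d_k/2}\exp\Big\{C\sum_{s\in\mathcal C_k}(X_s-N_sg_s)^2/n\Big\}.$$

(c) *If $k$ is minimal, then $L_{k,n}\le(B/b)^dL_{l,n}$, and $\tilde\pi_{k,n}(U_\varepsilon)\to1$ almost surely for every $\varepsilon>0$.*

(d) *If $w_k>0$ and $k$ is not minimal, then $n^{d/2}L_{k,n}\to0$ almost surely.*

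*Proof.* The function $g$ has finitely many values, all in $(0,1)$. By Stirling's formula and the bound of relative entropy by chi-squared, for $N\ge1$,
$$c(N+1)^{-1/2}e^{-C(j-Ng_s)^2/N}\le\operatorname{bin}(j;N,g_s)\le C(N+1)^{-1/2}.$$
With (2.2), this proves (a) and (b).

In (c), levels $k$ and $l$ give the same partition up to null sets, so (2.2) gives the inequality. The convergence follows from the beta bound and the strong law.

For (d), suppose first that $k$ is correct. Then $d_k>d$. By (b) and the law of the iterated logarithm, $L_{k,n}\le n^{-d_k/2}(\log n)^C$ eventually. If $k$ is not correct, bound $L_{k,n}$ by the maximum likelihood ratio over theory $k$. By the strong law, $n^{-1}$ times the logarithm of this maximum tends to minus the average relative entropy between $g$ and its level-$k$ conditional mean. That limit is negative. ∎

## 3. Some estimates

Let $m\ge1$ be an integer and $0<\delta\le1$. Call a level $k\ge k_*$ *$(m,\delta)$-spread* if, after any $m-1$ cells are deleted, the remaining $\mu(s)^2$ sum to at least $\delta\kappa_k$. Every $k\ge k_*$ is $(1,1)$-spread. Condition (1.6) says that, for some $\delta$, all large $k$ are $(d+1,\delta)$-spread.

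**(3.1) LEMMA.**

(a) *$J_k(t)$ is nonincreasing in $k$, and $J_k(t)\le t$. For $\lambda\ge1$, $\lambda J_k(t)\le J_k(\lambda t)\le\lambda^2J_k(t)$.*

(b) $h(t\sqrt{\kappa_k})\le J_k(t)\le t^2\kappa_k$.

(c) *If $k$ is $(m,\delta)$-spread and any $m-1$ cells are deleted, the remaining $h(t\mu(s))$ sum to at least $(\delta/m)J_k(t)$.*

*Proof.* The ratio $h(x)/x$ is nondecreasing, so $h$ is superadditive. The ratio $h(x)/x^2$ is nonincreasing. These facts and $h(x)\le x$ give (a). The function $z\mapsto h(\sqrt z)$ is concave and vanishes at 0, so it is subadditive. This and $h(x)\le x^2$ give (b).

For (c), let $x$ be the largest $t\mu(s)$, and $J'$ the remaining sum. Subadditivity gives $J'\ge h(\sqrt\delta\,x)\ge\delta h(x)$. Hence $J_k(t)\le J'+(m-1)h(x)\le mJ'/\delta$. ∎

Note that $e^{-t}\le\beta(t)\le1$, and that $\beta(\lambda t)\le\lambda^{d/2}\beta(t)$ for $\lambda\ge1$. So for any $R>1$,
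$$\int_1^\infty\beta(t)\frac{dt}t<\infty\iff\sum_i\beta(R^i)<\infty.\tag{3.2}$$

Let $S_{k,n}=\sum_{s\in\mathcal C_k}(N_s-1)^+$, which is $n$ minus the number of occupied cells. It is nondecreasing in $n$ and nonincreasing in $k$.

**(3.3) LEMMA.** *For $k\ge k_*$, $L_{k,n}\le D^{S_{k,n}}$ and $\mathrm E\,D^{S_{k,n}}\le2\exp\{4e^DJ_k(n)\}$.*

*Proof.* By (1.3), $\phi_s=1$ if $N_s\le1$. Each further subject multiplies $\phi_s$ by at most $D$. This gives the first claim.

Let $N$ be Poisson with mean $x$. Then $\mathrm E D^{(N-1)^+}$ is at most $e^{(D-1)x}$, and for $x\le1$ it is at most $1+e^Dx^2$. So it is at most $\exp\{e^Dh(x)\}$. Now take a sample of Poisson size $\nu$, with mean $2n$, so that the cell counts are independent. Since $P\{\nu\ge n\}\ge1/2$,
$$\mathrm ED^{S_{k,n}}\le2\,\mathrm ED^{S_{k,\nu}}\le2\exp\{e^DJ_k(2n)\}.$$
Finally, use (3.1a). ∎

The next lemma provides a statistic for a single cell.

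**(3.4) LEMMA.** *Let $A\ge8$, $\lambda\ge1$, $x>0$ and $p,\theta\in[0,1]$. Put $v=\sqrt\lambda(\theta-p)$. Let $Y,Y'$ be independent, each being $\lambda^{-1/2}$ times the sum of a Poisson$(\lambda x)$ number of independent copies of $\eta-p$, where $\eta$ is Bernoulli$(\theta)$. Define*
$$V=\begin{cases}\tanh Y\,\tanh Y'&\text{if }x\le1/A,\\ \log\cosh Y&\text{if }x>1/A.\end{cases}$$

(a) *If $\theta=p$, then $\log\mathrm Ee^V\le A\,h(x)$.*

(b) *For every $\theta$, $\log\mathrm Ee^{-V}\le\big(2-\tfrac18A^2\,\mathbf 1\{|v|\ge A^2\}\big)h(x)$.*

*Proof.* We have $\mathrm EY=xv$ and $\operatorname{var}Y\le x$.

Suppose $x\le1/A$, so $h(x)=x^2$. Put $z=\mathrm E\tanh Y$. The first two derivatives of $\tanh$ are bounded by 1. Hence $\operatorname{var}\tanh Y\le x$ and $|z-\tanh(xv)|\le x/2$. It follows that $\mathrm EV=z^2$ and
$$\operatorname{var}V\le2z^2x+x^2\le z^2/4+x^2.$$
Since $e^y\le1+y+2y^2$ for $|y|\le2$,
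$$\log\mathrm Ee^{\pm V}\le\pm z^2+z^2/2+2x^2.$$
If $v=0$, then $|z|\le x/2$, and (a) follows. If $|v|\ge A^2$, then
$$|z|\ge\tanh(Ax)-x/2\ge\tfrac34Ax-x/2\ge Ax/2.$$
This gives (b).

Suppose $x>1/A$, so $h(x)\le x\le Ah(x)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the compound Poisson formula gives $\mathrm Ee^{\pm Y}\le e^{\pm xv+x}$. This proves (a). For (b), note that $e^{-V}\le\min(1,2e^{Y},2e^{-Y})$ and $\log2\le Ax$. So
$$\log\mathrm Ee^{-V}\le\min\{0,\ x(A+1-|v|)\}.$$
Finally, $A+1-A^2\le-A^2/8$. ∎

We now test $P$ against many theories at once. The exponent $m/2$ in the power bound is what the proof of (1.7) needs.

**(3.5) PROPOSITION.** *Let $t,\lambda,T\ge1$. Let $\mathcal K$ be a finite set of $(m,\delta)$-spread levels, with $J_k(t)\ge T$ for all $k\in\mathcal K$. There is an event $H\in\mathcal F_{\lfloor6\lambda t\rfloor}$ such that*
$$P(H)\le Ce^{-T},\qquad Q_k(H^c)\le C\big(e^{-T}+\lambda^{-m/2}\big)\quad\text{for all }k\in\mathcal K.$$
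*The constant $C$ depends only on $m$, $\delta$ and $B$.*

*Proof.* Put $\epsilon=\delta/(2m)$, and choose $A\ge8$ with $A^2\epsilon/(16m)\ge A+4$. Let $K=\max\mathcal K$ and $J=J_K(t)$. Assume for the moment that
$$J_k(t)\le(1+\epsilon)J\quad\text{for all }k\in\mathcal K.\tag{3.6}$$

*The statistic.* Let $\nu,\nu'$ be independent Poisson$(\lambda t)$ variables, independent of the data. Take the first $\nu$ subjects as one sample and the next $\nu'$ as another. For $s\in\mathcal C_K$, let $Y_s$ and $Y_s'$ be $\lambda^{-1/2}$ times the sum of $\eta_i-g_s$ over the subjects in $s$ from the two samples. Form $V_s$ as in (3.4), with $x=t\mu(s)$, and put $V=\sum_sV_s$.

If $F$ is constant on the cells of level $K$, then under $P_F$ the $V_s$ are independent and (3.4) applies to each. By (3.4a) and Markov's inequality,
$$P\{V>(A+1)J\}\le e^{-J}.$$

*Its power.* Fix $k\in\mathcal K$. Give $u\in\mathcal C_k$ the weight
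$$y_u=\sum_{s\in\mathcal C_K,\ s\subset u}h(t\mu(s))\le h(t\mu(u)).$$
By (3.6), the differences $h(t\mu(u))-y_u$ sum to at most $\epsilon J$. So by (3.1c), deleting any $m-1$ cells leaves weight at least $\epsilon J$. List the cells in decreasing order of weight, and deal them in rotation into $m$ groups. The last group is the lightest, and it receives at least $1/m$ of the weight remaining after the first $m-1$ cells. Thus every group has weight at least $\epsilon J/m$.

Call $u$ *flat* if $|\theta_u-g_u|<A^2/\sqrt\lambda$. This has $\pi_k$-probability at most $2BA^2/\sqrt\lambda$. By Markov's inequality, flat cells carry more than half the weight of a given group with probability at most $4BA^2/\sqrt\lambda$. The groups are independent. So, outside a set of $\pi_k$-probability $(4BA^2)^m\lambda^{-m/2}$, the cells that are not flat have total weight at least $\epsilon J/(2m)$. For such $F$, (3.4b) gives
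$$P_F\{V\le(A+1)J\}\le\exp\Big\{(A+3)J-\frac{A^2\epsilon}{16m}J\Big\}\le e^{-J}.$$

*Removing the randomization.* Chernoff's bound gives $P\{\nu+\nu'>6\lambda t\}\le e^{-2\lambda t}\le e^{-J}$. Let $H$ be the event that the conditional probability of
$$\{\nu+\nu'\le6\lambda t,\ V>(A+1)J\},$$
given the data, is at least $1/2$. Then $H\in\mathcal F_{\lfloor6\lambda t\rfloor}$, and
$$P(H)\le2e^{-J},\qquad Q_k(H^c)\le4e^{-J}+2(4BA^2)^m\lambda^{-m/2}.$$

*The general case.* Split $\mathcal K$ into the classes
$$\{k:(1+\epsilon)^rT\le J_k(t)<(1+\epsilon)^{r+1}T\},\qquad r\ge0.$$
Each nonempty class satisfies (3.6). Let $H$ be the union of the corresponding events. Then $P(H)\le2\sum_re^{-(1+\epsilon)^rT}\le Ce^{-T}$, and the bound on $Q_k(H^c)$ persists. ∎

## 4. The proof of Theorem (1.7)

By (1.6), there are $k_0\ge k_*$ and $\delta>0$ such that every $k\ge k_0$ is $(d+1,\delta)$-spread. In particular $d_k>d$ for these $k$, so only finitely many theories are minimal. We first make the test sequential.

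**(4.1) LEMMA.** *Let $t\ge1$ and $K\ge k_0$, and suppose $T=J_K(t)\ge1$. There is a stopping time $\tau$ with*
$$P\{\tau<\infty\}\le Ce^{-T},\qquad \mathrm E_{Q_k}\,\tau^{d/2}\le Ct^{d/2}\quad\text{for }k_0\le k\le K.$$
*The constant does not depend on $t$ or $K$.*

*Proof.* For $j\ge0$, apply (3.5) with $m=d+1$, $\mathcal K=\{k_0,\dots,K\}$ and $\lambda=2^{(d+1)j}$, and with $2^jt$, $2^jT$ in place of $t$, $T$. This is permitted by (3.1a). We obtain $H_j\in\mathcal F_{n_j}$, where $n_j=\lfloor6\cdot2^{(d+2)j}t\rfloor$. Let $\tau=n_j$ for the first $j$ such that $H_j$ occurs, and $\tau=\infty$ if there is none.

Then $P\{\tau<\infty\}\le C\sum_je^{-2^jT}\le Ce^{-T}$. Also $Q_k\{\tau>n_j\}\le C2^{-(d+1)^2j/2}$. Since $d(d+2)=(d+1)^2-1$,
$$\mathrm E_{Q_k}\tau^{d/2}\le n_0^{d/2}+\sum_jn_{j+1}^{d/2}\,Q_k\{\tau>n_j\}\le Ct^{d/2}\sum_j2^{-j/2}.\qquad∎$$

**(4.2) PROPOSITION.** *Under the conditions of (1.7), almost surely,*
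$$\lim_{K\to\infty}\ \sup_n\ n^{d/2}\sum_{k\ge K}w_kL_{k,n}=0.$$

*Proof.* Put $\beta_i=\beta(2^i)$. By (3.2), $\sum\beta_i<\infty$. Choose $K_i$ with
$$2^{id/2}W_{K_i+1}+\exp\{-J_{K_i}(2^i)\}\le2\beta_i.\tag{4.3}$$
Every $W_k$ is positive, so $K_i\to\infty$. Also $J_{K_i}(2^i)\to\infty$. Thus for $i\ge i_0$, say, Lemma (4.1) applies with $t=2^i$ and $K=K_i$. It gives stopping times $\tau_i$ with $P\{\tau_i<\infty\}\le C\beta_i$. By the Borel–Cantelli lemma, almost surely $\tau_i=\infty$ for all large $i$.

For $k>K_{i_0}$, let $i(k)$ be the least $i>i_0$ with $K_i\ge k$. Then $k>K_{i(k)-1}$, and $i(k)\to\infty$ with $k$. Define
$$M_{k,n}=L_{k,n}\,\mathrm E_{Q_k}\big[\tau_{i(k)}^{d/2}\,\big|\,\mathcal F_n\big].$$
This is a nonnegative $P$-martingale in $n$, with $M_{k,0}\le C2^{i(k)d/2}$. By (4.3),
$$\sum_{k>K_{i_0}}w_kM_{k,0}\le C\sum_{i>i_0}2^{id/2}W_{K_{i-1}+1}\le C\sum_i\beta_i<\infty.$$
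The maximal inequality for nonnegative martingales now shows that $\sup_n\sum_{k\ge K}w_kM_{k,n}\to0$ in probability as $K\to\infty$. The supremum is monotone in $K$, so the convergence is almost sure.

On $\{\tau_{i(k)}>n\}$ we have $n^{d/2}L_{k,n}\le M_{k,n}$. Almost surely, therefore, this inequality holds for all large $k$ and all $n$. ∎

*Proof of Theorem* (1.7). By (4.2) and (2.3d), the theories that are not minimal contribute $o(n^{-d/2})$ to $L_n$, almost surely. By (2.3a), $L_n\ge cw_ln^{-d/2}$. So the posterior weight of the finite set of minimal theories tends to 1. Each of them is consistent, by (2.3c). ∎

## 5. The proof of Theorem (1.8)

Suppose the integral diverges. If $\mu$ had an atom of mass $a$, then $J_k(t)\ge h(at)$ for all $k$. Letting $k\to\infty$ in (1.5) would give $\beta(t)\le e^{-h(at)}$, and the integral would converge. So $\mu$ has no atoms. By compactness $\max_{s\in\mathcal C_k}\mu(s)\to0$, and hence $\kappa_k\downarrow0$.

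The proof has two parts. First we show that the posterior leaves $U_\varepsilon$ whenever $L_n/L_{l,n}$ is large. Then we show that this ratio is unbounded.

### Dense and sparse theories

Let $k\ge k_*$. By (2.2),
$$\phi_s\le\phi_s^*:=\frac{B}{(N_s+1)\operatorname{bin}(X_s;N_s,g_s)}.$$
The Cauchy–Schwarz inequality, with weights $1+(j-Ng_s)^2/N$, gives $\sum_j\operatorname{bin}(j;N,g_s)^{1/2}\le CN^{1/4}$. So there is an $N_0\ge2$ such that
$$\mathrm E\big[\sqrt{\phi_s^*}\,\big|\,\xi_1,\dots,\xi_n\big]\le CN_s^{-1/4}\le N_s^{-1/8}\qquad\text{when }N_s\ge N_0.\tag{5.1}$$
Call theory $k$ *sparse* at stage $n$ if the cells of level $k$ with $N_s<N_0$ have total mass at least $1/2$. Otherwise call it *dense*.

**(5.2) LEMMA.** *There is a $k_1\ge k_*$ such that, almost surely,*
$$n^{d/2}\sum_{k\ge k_1,\ k\text{ dense}}w_kL_{k,n}\to0.$$

*Proof.* For $k\ge k_*$, write $L_{k,n}\le L'_{k,n}L''_{k,n}$, where
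$$L'_{k,n}=\prod_{N_s\ge N_0}\phi_s^*,\qquad L''_{k,n}=\prod_{N_s<N_0}\phi_s,\qquad\text{and put}\quad\Pi_{k,n}=\prod_{N_s\ge N_0}N_s.$$
Each $L''_{k,n}$ has mean 1. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\sum_{k\ge k_*}w_kL''_{k,n}\le n^2$ for all large $n$.

The variables $L'_{k,n}$ and $\Pi_{k,n}$ depend on $k$ only through the partition that level $k$ induces on the $n$ subjects. These partitions are nested, so there are at most $n$ of them. For each one, (5.1) shows that $(L'_{k,n})^{1/2}\Pi_{k,n}^{1/8}>n^3$ has conditional probability at most $n^{-3}$, given the covariates. So almost surely, for all large $n$ and all $k\ge k_*$,
$$L'_{k,n}\le n^6\,\Pi_{k,n}^{-1/4}.$$
Put $M=2d+36$. It now suffices to show that, almost surely, for all large $n$, $\Pi_{k,n}\ge n^M$ for every dense $k\ge k_1$.

Choose $k_1$ so that every cell of that level has mass at most $1/(8M)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], an empirical distribution function based on $n$ observations is somewhere more than $y$ from the true one with probability at most $Ce^{-2ny^2}$. Cells correspond to intervals under the map $x\mapsto\sum_j2x_j3^{-j}$. Therefore, almost surely, for all large $n$,
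$$|N_s/n-\mu(s)|\le n^{-1/3}\quad\text{for all cells of all levels.}$$

Let $k\ge k_1$ be dense. If at least $n^{1/4}$ cells have $N_s\ge N_0$, then $\Pi_{k,n}\ge2^{n^{1/4}}\ge n^M$. Otherwise, the cells with $N_0\le N_s<\sqrt n$ have total mass at most $n^{1/4}(n^{-1/2}+n^{-1/3})<1/4$. The cells with $N_s\ge\sqrt n$ then have total mass above $1/4$, so there are at least $2M$ of them. Again $\Pi_{k,n}\ge n^M$. ∎

**(5.3) LEMMA.** *Let $\varepsilon=b/(32BN_0)$. If $k\ge k_*$ is sparse at stage $n$, then $\tilde\pi_{k,n}(U_\varepsilon)\le16\kappa_k$.*

*Proof.* If $N_s<N_0$, the posterior density of $\theta_s$ is at most $BN_0/b$. So $|\theta_s-g_s|>8\varepsilon$ with posterior probability at least $1/2$. Under $\tilde\pi_{k,n}$, the variable $G=\mu\{|F-g|>8\varepsilon\}$ is a sum of independent terms, with mean at least $1/4$ and variance at most $\kappa_k/4$. On $U_\varepsilon$ we have $G\le1/8$. Apply Chebyshev's inequality. ∎

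Combine these lemmas with (2.3a,c,d). For each $K\ge k_1$, almost surely, for all large $n$,
$$\tilde\pi_n(U_\varepsilon)\le\big[(B/b)^d+1\big]\frac{L_{l,n}}{L_n}+16\kappa_K.\tag{5.4}$$

### The odds against theory $l$

The next lemma says that $L_{l,n}$ stays small under $Q_k$ until stage $1/\kappa_k$.

**(5.5) LEMMA.** *There is a constant $A$ such that, for all large integers $m$ and all $k\ge\max(k_*,l)$,*
$$Q_k\big\{L_{l,n}>Am^{-d/2}\text{ for some }n\text{ with }m\le n\le1/\kappa_k\big\}\le1/16.$$

*Proof.* For $s\in\mathcal C_l$, put $\Delta_s=\int_s(F-g)\,d\mu$. Under $\pi_k$ this has mean 0 and variance at most $\kappa_k$. So $\Delta_s^2\le a\kappa_k$ except with probability $1/a$. In that case $(n\Delta_s)^2\le an$ for $n\le1/\kappa_k$.

Given $F$, the process $X_s-N_sg_s-n\Delta_s$ is a centered random walk, whose steps lie in an interval of length 1. By Hoeffding's maximal inequality [10], such a walk exceeds $y$ in absolute value within $N$ steps with probability at most $2e^{-2y^2/N}$. So, except with probability $2\sum_{j\ge0}e^{-a\sqrt{j+1}}$, its square is at most $a\sqrt{j+1}\,2^jm$ for all $j\ge0$ and $n\le2^{j+1}m$.

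Choose $a$ so that these exceptional probabilities, summed over the $d$ cells, are at most $1/32$. The covariates have the same law under every $Q_k$. So for large $m$, except with probability $1/32$, $N_s\ge n\mu(s)/2$ for all $s\in\mathcal C_l$ and all $n\ge m$.

Off the exceptional sets, suppose $2^jm\le n\le2^{j+1}m$ and $n\le1/\kappa_k$. Then $(X_s-N_sg_s)^2\le4a\sqrt{j+1}\,n$, and (2.3b) gives
$$L_{l,n}\le C(2^jm)^{-d/2}e^{Ca\sqrt{j+1}}\le Am^{-d/2},$$
with $A$ independent of $j$. ∎

**(5.6) PROPOSITION.** *Under the conditions of (1.8), $\limsup_nL_n/L_{l,n}=\infty$ almost surely.*

*Proof.* We construct a mixture of theories, stop when its likelihood ratio becomes large, and show that stopping usually occurs neither too early nor too late.

*Step 1: the mixture.* Put $\beta_i=\beta(2^i)$, so that $\sum\beta_i=\infty$. Let $k_i$ be the least $k\ge0$ with $2^{id/2}W_{k+1}\le\beta_i/2$. Then $k_i\to\infty$. By minimality and (1.5), for large $i$,
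$$2^{id/2}W_{k_i}>\beta_i/2,\qquad\exp\{-J_{k_i}(2^i)\}\ge\beta_i/2.$$
Fix $\rho\in(0,1)$. No constant below depends on $\rho$. Put $a_i=\rho\beta_i/2$ and $T_i=-\log a_i$. For large $i$,
$$a_i/W_{k_i}\le\rho\,2^{id/2},\qquad J_{k_i}(2^i)\le T_i.\tag{5.7}$$
Choose a finite set $I$ of indices with $1\le\sum_{i\in I}a_i\le2$. We may take $\min I$ as large as we like, and will do so. For $i\in I$ and $k\ge k_i$, put $c_{ik}=a_iw_k/W_{k_i}$. Sums over $i,k$ run over these pairs. Define
$$L^i_n=\sum_{k\ge k_i}\frac{w_k}{W_{k_i}}L_{k,n},\qquad Z_n=\sum_{i\in I}a_iL^i_n=\sum_{i,k}c_{ik}L_{k,n}.$$
Let $z=1152$, and let $\tau$ be the first $n$ with $Z_n\ge z$. Since $Z$ is a nonnegative martingale with $Z_0\le2$, we have $P\{\tau<\infty\}\le2/z$. By (2.1), $Z_\tau\le Dz$ on $\{\tau<\infty\}$.

*Step 2: early stopping.* Fix an integer $j_0$ with $2^{j_0}\ge8e^D$. Put $m_i=2^{i-j_0}$ and $Y=\sum_{i\in I}a_iL^i_{m_i}$.

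Let $i\le j$ be in $I$. By (3.3), $L^j_{m_i}\le D^{S_{k_j,m_i}}$, and this bound depends only on the covariates. Given the covariates, $L^i_{m_i}$ has mean 1. The martingale property, (3.3), (3.1a) and (5.7) therefore give
$$\mathrm E\big[L^i_{m_i}L^j_{m_j}\big]=\mathrm E\big[L^i_{m_i}L^j_{m_i}\big]\le2\exp\{4e^DJ_{k_j}(m_i)\}\le2\exp\{2^{i-j}T_j/2\}.$$
If $T_j\le2^{j-i}$, the last exponential is at most $\sqrt e$. If $T_j>2^{j-i}$, its product with $a_j=e^{-T_j}$ is at most $e^{-T_j/2}\le\exp(-2^{j-i-1})$. Consequently
$$\mathrm EY^2\le4\Big[4\sqrt e+2\sum_{r\ge0}\exp(-2^{r-1})\Big]\le36.$$
By the Cauchy–Schwarz inequality,
$$\sum_{i,k}c_{ik}Q_k\{\tau\le m_i\}=\sum_{i\in I}a_i\,\mathrm E\big[L^i_{m_i};\tau\le m_i\big]\le\mathrm E[Y;\tau<\infty]\le6\sqrt{2/z}=\tfrac14.\tag{5.8}$$

*Step 3: late stopping.* For $r\ge11$, let
$$\mathcal K_r=\{k\ge k_*:2^{-r-1}<\kappa_k\le2^{-r}\}.$$
This set is finite, because $\kappa_k\to0$. Apply (3.5) with
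$$m=\delta=1,\qquad t=2^{3r/4},\qquad\lambda=2^{r/4}/6,\qquad T=2^{r/4-1}.$$
The condition $J_k(t)\ge T$ holds by (3.1b). We obtain $H_r\in\mathcal F_{2^r}$ with $P(H_r)\le C\exp(-2^{r/4-1})$, and $Q_k(H_r^c)\le C2^{-r/8}$ for $k\in\mathcal K_r$. Moreover
$$\sum_{i,\ k\in\mathcal K_r}c_{ik}Q_k\big(H_r\cap\{\tau>2^r\}\big)\le\mathrm E\big[Z_{2^r};H_r\cap\{\tau>2^r\}\big]\le zP(H_r).$$
For $k\in\mathcal K_r$, the event $\tau>1/\kappa_k$ implies $\tau>2^r$. Every level in the mixture belongs to some $\mathcal K_r$ with $r\ge r_0$, where $r_0\to\infty$ with $\min I$. So for $\min I$ large,
$$\sum_{i,k}c_{ik}Q_k\{\tau>1/\kappa_k\}\le z\sum_{r\ge r_0}P(H_r)+C2^{-r_0/8}\le\tfrac18.\tag{5.9}$$

*Step 4: conclusion.* With $A$ from (5.5), let
$$G_i=\{\tau<\infty,\ L_{l,\tau}\le Am_i^{-d/2}\}\in\mathcal F_\tau.$$
Put $\Xi=\sum_{i,k}c_{ik}L_{k,\tau}\mathbf 1_{G_i}$, with $\Xi=0$ if $\tau=\infty$. The $c_{ik}$ sum to a number in $[1,2]$. By (5.8), (5.9) and (5.5),
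$$\mathrm E\,\Xi=\sum_{i,k}c_{ik}Q_k(G_i)\ge1-\tfrac14-\tfrac18-\tfrac2{16}=\tfrac12.$$
Since $\Xi\le Dz$, it follows that $P\{\Xi\ge1/4\}\ge1/(4Dz)$.

On $G_i$ we have $2^{id/2}\le2^{j_0d/2}A/L_{l,\tau}$. Use (5.7), and sum a geometric series:
$$\Xi\le\rho L_\tau\sum_{i\in I}2^{id/2}\mathbf 1_{G_i}\le C\rho\,L_\tau/L_{l,\tau}.$$
Therefore
$$P\Big\{\sup_nL_n/L_{l,n}\ge\frac1{4C\rho}\Big\}\ge\frac1{4Dz}.$$
Let $\rho\to0$. Each ratio is finite, so $\limsup_nL_n/L_{l,n}=\infty$ with positive probability. This event is invariant under finite permutations of the subjects. By the Hewitt–Savage law, its probability is 1. ∎

*Proof of Theorem* (1.8). By (5.4) and (5.6), $\liminf_n\tilde\pi_n(U_\varepsilon)\le16\kappa_K$ almost surely, for every $K\ge k_1$. Let $K\to\infty$. ∎

## 6. The proof of Corollary (1.9)

**(6.1) LEMMA.** *Let $R>1$, $a\ge1$ and $0<c_1\le1\le c_2$. Suppose that for all large $k$,*
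$$J_k(yR^k)\le c_2y^a\quad(y\ge1),\qquad J_k(yR^k)\ge c_1y^a\quad(1\le y\le k).$$
*Put $v_k=R^{kd/2}w_k$ and $\psi(v)=v[\log(e+1/v)]^{d/(2a)}$, with $\psi(0)=0$. Then $\int_1^\infty\beta(t)\,dt/t<\infty$ if and only if $\sum_k\psi(v_k)<\infty$.*

*Proof.* Suppose the series converges. For large $k$ with $w_k>0$, put
$$T_k=\min\{\log(e+1/v_k),\sqrt k\},\qquad t_k=(T_k/c_1)^{1/a}R^k.$$
Then $J_k(t_k)\ge T_k\ge1$. For large $t$, take in (1.5) the largest $k$ with $t_k\le t$. By (3.1a),
$$\beta(t)\le t^{d/2}\sum_{k:\,t_k>t}w_k+\sum_{k:\,t_k\le t}e^{-T_kt/t_k}.$$
The integral of the right side against $dt/t$ is at most
$$\frac2d\sum_kw_kt_k^{d/2}+\sum_ke^{-T_k}\le C\sum_k\big(\psi(v_k)+e^{-\sqrt k}\big)<\infty.$$

For the converse we use two inequalities:
$$\psi(\theta u)\le C\sqrt\theta\,\psi(u)\quad(0\le\theta\le1),\qquad\psi(u)\le C\big(uy^{d/2}+e^{-c_2y^a}\big)\quad(y\ge1).$$
The first follows from $\log(e+1/(\theta u))\le(1+\log(1/\theta))\log(e+1/u)$. The second is immediate if $\log(e+1/u)\le2c_2y^a$. Otherwise $u\le2e^{-2c_2y^a}<1$, and $\psi(u)\le C\sqrt u$.

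Suppose now that $\beta_i=\beta(R^i)$ is summable. Choose $K_i$ as in (4.3), with $R$ in place of 2, and put $y_i=R^{i-K_i}$. Since $K_i\to\infty$ and $J_{K_i}(R^i)\to\infty$, for large $i$ we have $y_i\ge1$ and $e^{-c_2y_i^a}\le2\beta_i$. If $K_{i-1}<k\le K_i$, then
$$v_k\le u_iR^{-(K_i-k)d/2},\qquad\text{where }u_i=2R^{d/2}\beta_{i-1}y_i^{-d/2}.$$
By the two inequalities, the sum of $\psi(v_k)$ over these $k$ is at most $C\psi(u_i)\le C(\beta_{i-1}+\beta_i)$. Every large $k$ lies in such a range, so the series converges. ∎

*Proof of Corollary* (1.9). We check (1.6) and the conditions of (6.1).

*Claim* (a). Let $q$ be the density. By the Cauchy–Schwarz inequality, $\mu(s)^2\le2^{-k}\int_sq^2$. Hence
$$2^{-k}\le\kappa_k\le2^{-k}\int q^2,\qquad\max_s\mu(s)^2=o(2^{-k}).$$
This gives (1.6), and the upper bound in (6.1) with $R=\sqrt2$ and $a=2$. Next, $h(x)\ge x^2/(1+x)$, and the latter function is convex. By Jensen's inequality, $J_k(t)\ge t^2/(2^k+t)$, which gives the lower bound.

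*Claim* (b). Here $\kappa_k=R^{-2k}$, and $R^k\max_s\mu(s)\to0$ geometrically. So (1.6) holds, and $J_k(yR^k)\le y^2$ by (3.1b). For large $k$ and $y\le k$, every $yR^k\mu(s)$ is below 1, so there is equality. Take $a=2$.

*Claim* (c). The $j$th cell from the left has mass comparable to $R^{-k}j^{-\alpha}$, uniformly in $k$ and $j\le2^k$. Since $2\alpha>1$, $\kappa_k$ is comparable to $R^{-2k}$. The $(d+1)$st cell carries a share of it that is bounded below, so (1.6) holds. Also $J_k(yR^k)$ is comparable to $\sum_{j\le2^k}h(yj^{-\alpha})$. Split this sum at $j=y^{1/\alpha}$. It is at most $Cy^{1/\alpha}$ for $y\ge1$, and at least $cy^{1/\alpha}$ if also $y^{1/\alpha}\le2^k$. Take $a=1/\alpha$. ∎

**(6.2) Remark.** If $\mu$ has more than $d$ atoms, then (1.6) holds and the integral converges. So $\pi$ is consistent at $g$, whatever the weights. With exactly $d$ atoms, (1.6) fails, and the conclusion of (1.7) can fail too, as we now show.

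Take uniform priors and $w_0=1/2$, so that $d=1$. Let $\mu$ be the average of the uniform law and a point mass at $x_0$. Because of the atom, the integral converges for all weights.

Let $L_{\infty,n}$ be the factor $\phi$ computed from the subjects at $x_0$. By the de Moivre–Laplace theorem, $\log(L_{\infty,n}/L_{0,n})$ converges in law to a constant plus $(\zeta_1^2-\zeta_2^2)/2$, where $\zeta_1,\zeta_2$ are standard normal with correlation $2^{-1/2}$. This limit is unbounded above. By the Hewitt–Savage law, $\limsup_nL_{\infty,n}/L_{0,n}=\infty$ almost surely.

Put weight $2^{-r-1}$ on levels $k_r$, $r\ge1$, chosen inductively starting from $k_0=0$. By (2.3a,d), there is an $n_r$ such that, with probability at least $1-2^{-r}$, some $n\in[r,n_r]$ satisfies
$$L_{\infty,n}\ge4^r\max_{j<r}L_{k_j,n}.$$
Choose $k_r>k_{r-1}$ with $2^{k_r}\ge2(n_r+1)$, and so large that, with probability at least $1-2^{-r}$, the distinct points among $x_0,\xi_1,\dots,\xi_{n_r}$ lie in distinct cells of level $k_r$.

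Almost surely, both events occur for all large $r$. At the stage $n$ in question, $L_{k,n}=L_{\infty,n}$ for every $k\ge k_r$. So these theories have posterior odds at least $2^r$. Under each of them the empty cells have mass at least $1/4$, and $\theta_s$ is still uniform on those cells. The posterior mean of $\int|F-1/2|\,d\mu$ is therefore at least $1/32$ infinitely often, and $\pi$ is inconsistent at $1/2$.

We do not have an exact criterion for laws that violate (1.6).
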